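# Degree per Label Determines How Well KL Divergence Bounds Representational Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models that are close in logit distance have linearly similar representations. Nielsen et al. (2026) extend this guarantee to the KL divergence at the cost of a factor of about $1/\tau$, where $\tau$ lower-bounds the models' probabilities. We ask how far this factor can be improved when a student cannot choose its embedding separately at every input. We consider continuous inputs, students of polynomial degree $D$, and a nondegenerate teacher of degree $r$ whose $k$ labels pairwise share decision boundaries. As the teacher's logits are scaled up, the optimal factor has order exactly
$$\log(1/\tau)^{2\nu+1},\qquad \nu=1+\Big\lfloor \frac{D}{kr}\Big\rfloor+\Big\lfloor \frac{D-r}{kr}\Big\rfloor .$$
The lower bound is attained by an explicit student that ranks all labels as the teacher does at every input. The exponent stays at $3$ until the student's degree is $k$ times the teacher's, and a power of $1/\tau$ first appears at degree $\Theta(\log(1/\tau))$. We derive consequences for canonical correlations and linear probes. For networks with analytic activations, the factor is also polylogarithmic, but no single exponent serves all widths.

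## 1 Introduction

Identifiability theory gives a reason why different models can learn the same representation. If two softmax models define the same conditional distribution, then under a diversity condition their last-layer representations differ by an invertible linear map (Roeder et al., 2021). Training, however, only makes the KL divergence small, and Nielsen et al. (2025) show that this is not enough. They scale up the logits of two dissimilar models until the KL divergence between them is negligible.

Nielsen et al. (2026) quantify the problem. They prove that the logit distance controls representational similarity, and that KL controls the squared logit distance up to a factor $4\log(\tau)^2/\tau$. They also show that this factor is tight up to logarithms. Both that bound and its tightness concern a single input. An actual student uses one function for all inputs, so matching the teacher where it is uncertain constrains the student where it is confident. This may be one reason why cross-entropy training often does produce linearly similar representations (Reizinger et al., 2025).

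We therefore ask how much of the factor $1/\tau$ remains for students of bounded complexity. Taking polynomial degree as the measure of complexity, we find that the answer is governed by the ratio $D/(kr)$. The known bound gets worse with more labels, since $\tau\le 1/k$, whereas the optimal exponent improves.

We make the following contributions:

- We construct students for which the factor is at least $(c\log(1/\tau)/\nu)^{2\nu+1}$ (§3.1).
- We prove a matching upper bound, uniformly in the degree (§3.2), and find the degree at which a power of $1/\tau$ returns (§3.3).
- We transfer both bounds to representations and linear concepts, and give consequences for neural networks (§4).

The polynomials in our construction come from the theory of hyperplane arrangements (Terao, 2002; Bandlow & Musiker, 2008; Suyama & Yoshinaga, 2021). App. A explains what we take from this and other work.

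## 2 Preliminaries

This section fixes the notation, states the bounds to be improved, and describes our teachers.

**Model family.** A model has an embedding $f:\mathcal X\to\mathbb R^m$ and unembeddings $g(1),\dots,g(k)\in\mathbb R^m$, which sum to zero and form the columns of a matrix $L$. Its logits $u(x)=L^\top f(x)$ are *centered*, meaning that their coordinates sum to zero. It predicts $p(\cdot\mid x)=\mathrm{softmax}(u(x))$, and it is *$\tau$-lower bounded* if all its probabilities are at least $\tau$. For a teacher $p$ and a student $p'$, let
$$d^2_{\rm logit}=\mathbb E_{x\sim p_x}\|u(x)-u'(x)\|_2^2,\qquad d_{\rm KL}=\mathbb E_{x\sim p_x}\mathrm{KL}\big(p(\cdot\mid x)\,\|\,p'(\cdot\mid x)\big).$$

**Known bounds.** For two $\tau$-lower bounded models with $\tau<1/3$, Nielsen et al. (2026, Thm. 3.3) prove
$$d^2_{\rm logit}\le \frac{4\log(\tau)^2}{\tau}\,d_{\rm KL}.\tag{1}$$
For full-rank models of the same dimension, their Thms. 3.4, 3.9 and 4.3 give
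$$1-m_{\rm CCA}(f,f')\le\frac{d^2_{\rm logit}}{m\mu_m},\qquad d^2_{\rm rep}\le\frac{2m}{k-1}\frac{d^2_{\rm logit}}{\sigma_{\min}^2},\qquad \mathrm{err}(f')\le\frac{\|A\|_{\rm op}^2}{2}\,d^2_{\rm logit}.\tag{2}$$
The quantities in (2) are as follows.

- $m_{\rm CCA}$ is the mean canonical correlation, and $\mu_m$ is the $m$-th largest eigenvalue of the teacher's logit covariance.
- $d^2_{\rm rep}$ averages $\mathbb E\|f-\tilde L^{-\top}\tilde L'^{\top}f'\|_2^2$ over all choices of a pivot $\tilde y$ and $m$ other labels, where $\tilde L$ has columns $g(y)-g(\tilde y)$. It is defined when all these matrices are invertible, and $\sigma_{\min}$ is the least singular value among the $\tilde L$.
- For a concept with distribution $\mathrm{softmax}(W^\top f+b)$ and $W=LA$, $\mathrm{err}(f')$ is the infimum of the KL error of linear probes on $f'$.

**Confident teachers.** Fix a model $(f,g)$ with logits $v(x)$ and *gaps* $\ell_{yz}=v_y-v_z$, normalized so that $\max_{x,y,z}\ell_{yz}(x)=1$. As in Nielsen et al. (2025), we scale the unembeddings. The teacher is $(f,\beta g)$ with $\beta\ge1$, and its smallest probability lies between $e^{-\beta}/k$ and $e^{-\beta}$. To leave the student some room, we set
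$$\tau=e^{-2\beta}/k,\qquad\text{so that}\qquad \beta\asymp\log(1/\tau).$$

**Assumption 2.1 (Inputs).** The set $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior. On it, $p_x$ has a density lying between two positive constants.

**Assumption 2.2 (Teacher).** The embedding $f$ is a polynomial map of degree $r\ge1$ with nonsingular covariance, and $L$ has rank $m$. Moreover:

(a) the gaps $\ell_{yz}$, $y<z$, have degree $r$, are irreducible over $\mathbb C$, and are pairwise non-proportional;

(b) $\nabla\ell_{yz}\neq0$ at every zero of $\ell_{yz}$ in $\mathcal X$;

(c) for each pair $y\ne z$, there is an interior point $x_{yz}$ at which $y$ and $z$ tie and all other labels have smaller logits.

For example, take $f(x)=x$ on a ball around the origin. Let the unembeddings be the vertices of a simplex or, for $m\ge4$ and any $k>m$, of a cyclic polytope. Every two vertices span an edge, which gives (c). Small generic perturbations of $f$ give examples of every degree $r$.

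Unless stated otherwise, $c,C>0$ depend only on $(f,g)$ and $p_x$, and may change from line to line.

## 3 The Optimal Factor Between KL Divergence and Logit Distance

We study the best constant that can replace the one in (1).

**Definition 3.1.** Let $K_D(\beta)$ be the supremum of $d^2_{\rm logit}/d_{\rm KL}$ over all $\tau$-lower bounded students $p'\ne p$ whose embedding is a polynomial map of degree at most $D$. The student's dimension and unembeddings are arbitrary.

For $n\ge1$, put $\delta_n=k\lfloor n/2\rfloor+(n\bmod 2)$. This is the sequence $1,\,k,\,k+1,\,2k,\,2k+1,\dots$ For $D\ge r$, define
$$\nu=\max\{n: r\delta_n\le D\}=1+\Big\lfloor \frac{D}{kr}\Big\rfloor+\Big\lfloor \frac{D-r}{kr}\Big\rfloor .\tag{3}$$

**Theorem 3.2.** *Under Asms. 2.1 and 2.2, for all $D\ge r$ and $\beta\ge C\nu$,*
$$\Big(\frac{c\beta}{\nu}\Big)^{2\nu+1}\le K_D(\beta)\le\Big(\frac{C\beta}{\nu}\Big)^{2\nu+1}.$$

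The lower bound is proved in App. C and the upper bound in App. D. For a linear teacher, the first exponents are:

| Student degree $D$ | $1,\dots,k-1$ | $k$ | $k+1,\dots,2k-1$ | $2k$ | $2k+1,\dots,3k-1$ |
|---|---|---|---|---|---|
| Exponent of $\log(1/\tau)$ | 3 | 5 | 7 | 9 | 11 |

The exponent depends on neither the input dimension nor the teacher's representation dimension.

### 3.1 Students Can Hide Their Error from the KL Divergence

For a confident teacher, KL mainly sees layers of width $1/\beta$ around the decision boundaries. A student can exploit this if its error in each gap $\ell_{yz}$ vanishes to high order where $\ell_{yz}=0$. Multiplying together the $n$-th powers of all gaps achieves order $n$, but costs degree $nr\binom k2$. The following polynomials achieve it with degree about $nrk/2$.

**Definition 3.3** (after Bandlow & Musiker, 2008; Suyama & Yoshinaga, 2021)**.** For $v\in\mathbb R^k$, let $P_v(t)=\prod_{b=1}^k(t-v_b)$. For $n\ge1$ and $1\le a\le k-1$, define
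$$\theta^{n,a}_y(v)=\frac1k\sum_{z=1}^k\int_{v_z}^{v_y}P_v(t)^{\lfloor n/2\rfloor}\psi_a(t)\,dt,\qquad \psi_a(t)=\begin{cases}t^{a-1}&n\text{ odd},\\ (t-v_a)^{-1}&n\text{ even}.\end{cases}$$

For instance, with $k=3$ and $\theta=\theta^{2,1}$,
$$\theta_1-\theta_2=\tfrac16(v_1-v_2)^2(2v_1+v_2-3v_3),\qquad \theta_2-\theta_3=-\tfrac16(v_2-v_3)^3 .$$

**Proposition 3.4.** *For $0<\epsilon\le1/2$, consider the student with logits*
$$u'(x)=\beta\big(v(x)+\epsilon\,\theta^{\nu,1}(v(x))\big).$$
*It has degree at most $D$ and dimension at most $k-1$. It is $\tau$-lower bounded and orders the labels as the teacher does at every input. Moreover,*
$$d^2_{\rm logit}\ge c^{\nu}\epsilon^2\beta^2,\qquad d_{\rm KL}\le C\epsilon^2\beta\,(3\nu/\beta)^{2\nu}.$$

Dividing the two estimates gives the lower bound in Thm. 3.2. The second estimate also holds for the reverse KL divergence.

### 3.2 Degree Bounds How Much a Student Can Hide

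For the converse, we show that every error of degree at most $D$ is visible, at order at most $\nu$, near some decision boundary. Write $\|\eta\|_\infty=\max_y\sup_{\mathcal X}|\eta_y|$.

**Proposition 3.5.** *There is $h_0\in(0,1]$ such that the following holds for all $D\ge r$ and $0<h\le h_0$. Let $\eta:\mathbb R^d\to\mathbb R^k$ be a centered polynomial map of degree at most $D$. Then there are labels $y\ne z$ and a set $S\subset\mathcal X$ with $p_x(S)\ge c^\nu h$ on which $y,z$ are the teacher's two most likely labels and*
$$|\ell_{yz}|\le Ch,\qquad |\eta_y-\eta_z|\ge(ch)^\nu\|\eta\|_\infty .$$

This cannot be proved one boundary at a time, because a single difference $\eta_y-\eta_z$ can vanish to order $\lfloor D/r\rfloor$. The proof couples all $\binom k2$ boundaries by expanding $\eta$ in the vectors $\theta^{\nu+1,a}(v(x))$. The degree of $\eta$ is so low that, along suitable lines, the coefficients are rational functions vanishing at infinity. They are therefore determined by their poles, which lie on the complex extensions of the boundaries.

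### 3.3 Powers of $1/\tau$ Require Logarithmic Degree

Since the constants in Thm. 3.2 do not depend on $D$, we can let the degree grow with $\beta$.

**Corollary 3.6.** *Let $\beta\to\infty$. If $r\le D=o(\log(1/\tau))$, then $K_D(\beta)=\tau^{-o(1)}$. If $D=\Omega(\log(1/\tau))$, then $K_D(\beta)\ge\tau^{-\Omega(1)}$.*

Thm. 3.2 thus covers the whole passage from a cubic logarithm to the power law of (1). The proof is in App. D.

## 4 Applications: Distillation and Neural Networks

**Representations and linear concepts.** Combining Thm. 3.2 with (2) tells us how small a KL distillation loss must be to preserve the teacher's representation. Proofs for this section are in App. E.

**Theorem 4.1.** *Fix $D>r$, let $\beta$ be large, and allow constants to depend on $D$ and on the concept.*

*(i) For every $\tau$-lower bounded student of degree at most $D$ and dimension $m$, each of $1-m_{\rm CCA}$, $d^2_{\rm rep}$ and $\mathrm{err}$ is at most $C\beta^{2\nu-1}d_{\rm KL}$ whenever (2) applies.*

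*(ii) Suppose that $k=m+1$ or $D<kr$. There is an embedding $f'$ of dimension $m$ and degree at most $D$, independent of $\beta$, such that the students $(f',\beta g)$ are $\tau$-lower bounded and satisfy*
$$d_{\rm KL}\le C\beta^{-(2\nu-1)}.$$
*Yet $1-m_{\rm CCA}$, $d^2_{\rm rep}$ (when defined) and, for a suitable binary concept, $\mathrm{err}$ are positive numbers independent of $\beta$.*

In both cases of (ii), the KL level at which linear similarity becomes guaranteed is therefore exactly of order $\log(1/\tau)^{-(2\nu-1)}$. Changing the loss does not help if only sampled labels are available. By Pinsker's inequality, $o(\beta^{2\nu-1})$ labeled examples cannot distinguish the teacher from the student in (ii).

The teacher's mean entropy $H$ has order $1/\beta$. For $D<kr$, part (i) thus reads
$$1-m_{\rm CCA}(f,f')\le C\,\frac{d_{\rm KL}}{H}.$$
For these students, it is enough that the excess cross-entropy be small compared with the irreducible cross-entropy.

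**Neural networks.** A polylogarithmic factor also holds for every fixed architecture with analytic activations, such as GELU or tanh. Below, $\omega$ collects the weights of the teacher and the student, and only Asm. 2.1 is needed.

**Theorem 4.2.** *Let $\Omega$ be a compact set of weights, and let $\Phi,\Phi'$ be centered logit maps that are real-analytic near $\Omega\times\mathcal X$. There are $C,\alpha$, depending only on $\Phi,\Phi',\Omega,p_x$, with the following property. If every label maximizes $\Phi(\omega,x)$ at some input, then the teacher $\beta\Phi(\omega,\cdot)$ and the student $\beta\Phi'(\omega,\cdot)$ satisfy*
$$d^2_{\rm logit}\le C\beta^\alpha d_{\rm KL}\qquad\text{for all }\beta\ge1 .$$

Our construction shows that $\alpha$ must grow with the width.

**Proposition 4.3.** *Let the teacher satisfy Asm. 2.2, let $D\ge r$, and let $\sigma:\mathbb R\to\mathbb R$ be analytic and not a polynomial. Consider students with logits*
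$$\beta\Big(v(x)+\sum_{i=1}^{(D+1)^d}o_i\,\sigma(a_i^\top x+b_i)\Big),$$
*where the $o_i\in\mathbb R^k$ are centered and all weights lie in $[-1,1]$. The supremum of $d^2_{\rm logit}/d_{\rm KL}$ over these students is at least $(c\beta/\nu)^{2\nu+1}$.*

Thm. 4.2 fails for ReLU students, which can force a power of $1/\tau$ at a fixed size (Remark E.1).

## 5 Discussion and Conclusion

**Limitations.** **(i)** Our constants depend on the teacher, and hence on $k$ and $d$. We determine the dependence on $\tau$ and $D$, and do not claim useful numerical bounds for large language models. **(ii)** The upper bounds need inputs near the decision boundaries, so they do not cover separated clusters. Without Asm. 2.2(c), the lower bound still holds but may not be tight. **(iii)** When $k>m+1$ and $D\ge kr$, our extremal student may have larger dimension than the teacher. Remark C.3 gives weaker lower bounds for dimensions $m$ and $m+1$. The exact exponent under these restrictions remains open.

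**Conclusion.** For polynomial students, the factor between KL divergence and squared logit distance improves from about $1/\tau$ to $\log(1/\tau)^{2\nu+1}$, and no further. KL distillation can therefore certify linear similarity at losses far above $\tau$. The loss it requires shrinks as the student becomes more expressive, while the guarantees (2) for logit distillation do not depend on the student's complexity.

## Impact Statement

This is a mathematical study of distillation objectives. We do not foresee direct societal effects.

## A Additional Related Work

**Confident softmax models.** In binary logistic regression with a regular design and parameter norm $\beta$, the smallest curvature of the risk has order $\beta^{-3}$; see Chardon et al. (2024) and the references there. This corresponds to $k=2$ and $D=r=1$ in Thm. 3.2. Kühn et al. (2026) use the concentration of the loss in pairwise boundary layers to study multiclass learning dynamics.

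**Extrapolating polynomials.** Kalavasis et al. (2024) use polynomial inequalities to transfer errors between distributions. Arguments of that kind, applied to each boundary layer separately, lead to an exponent of order $D$. The gain by a factor of order $k$ comes from the interaction between boundaries.

**Arrangements and splines.** Polynomial vector fields $\theta(v)$ with $\theta_y-\theta_z$ divisible by $(v_y-v_z)^n$ are the multiderivations of the braid arrangement. Terao (2002) determined the degrees of their generators, and Schenck (2014) related them to splines. The odd case of Def. 3.3 is the integral formula of Bandlow & Musiker (2008). Suyama & Yoshinaga (2021) treat both parities, crediting Feigin and earlier work of Felder and Veselov. Comparing degrees in a determinant is the criterion of Saito (1980). Lemma C.1 is thus known apart from its size estimates. What we add is the connection to the KL divergence and a stable version of this algebra (Lemma D.1). That version allows approximate vanishing on small patches of nonlinear boundaries, with constants controlled in the degree.

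**Analytic families.** The proof of Thm. 4.2 uses the Bautin ideal argument, as in Roytwarf & Yomdin (1997). The approximation step in Prop. 4.3 is that of Mhaskar (1996).

## B Definitions and Background Material

Since $n\le\delta_n\le kn/2$, Eq. (3) gives $\nu\le D\le kr\nu$. We therefore absorb factors $C^D$, and powers of $D$, into $C^\nu$.

### B.1 Polynomial inequalities

Let $q$ be a polynomial of degree at most $D$. We use four standard facts.

**(P1) Bernstein–Walsh.** For a box $B\subset\mathbb R^d$ with nonempty interior and a bounded set $B'\subset\mathbb C^d$, we have $\sup_{B'}|q|\le C^D\sup_B|q|$, where $C=C(B,B')$. With Cauchy's estimate, this bounds the $i$-th coefficient of a univariate $q$ by $C^Dh^{-i}\sup_{[-h,h]}|q|$.

**(P2) Sadullaev (1983).** Let $Z\subset\mathbb C^d$ be an irreducible algebraic variety. Let $E,E'$ be compact sets of regular points of $Z$, with $E$ not pluripolar in $Z$. Then $\sup_{E'}|q|\le C^D\sup_E|q|$, where $C=C(Z,E,E')$. A set that is a full-dimensional real box in a holomorphic chart of $Z$ is not pluripolar.

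**(P3) Markov.** A univariate $q$ satisfies $|q'|\le D^2h^{-1}\sup_{[-h,h]}|q|$ on $[-h,h]$. Hence $|q|$ is at least half this supremum on a subinterval of length $h/(2D^2)$.

**(P4)** We have $|q|\ge\frac12\sup_{\mathcal X}|q|$ on a subset of $\mathcal X$ of volume at least $c(D,\mathcal X)>0$. This holds because $\mathcal X$ is convex and, by equivalence of norms, the supremum of $|q|$ controls its Lipschitz constant.

### B.2 KL divergence in terms of gaps

**Lemma B.1.** *Let $p=\mathrm{softmax}(u)$ and $p'=\mathrm{softmax}(u+\eta)$.*

*(i) For all $y\ne z$, $\ \mathrm{KL}(p\|p')\ge\frac1{12}\min\{p_y,p_z\}\min\{1,(\eta_y-\eta_z)^2\}$.*

*(ii) If $|\eta_y-\eta_z|\le|u_y-u_z|/2$ for all $y,z$, then both $\mathrm{KL}(p\|p')$ and $\mathrm{KL}(p'\|p)$ are at most $\sum_{y<z}(\eta_y-\eta_z)^2e^{-|u_y-u_z|/2}$.*

*Proof.* (i) With $t_b=\log(p'_b/p_b)$, we have $\mathrm{KL}(p\|p')=\sum_bp_b(e^{t_b}-1-t_b)$. Also $e^t-1-t\ge\frac13\min\{1,t^2\}$ for all $t$. Since $t_y-t_z=\eta_y-\eta_z$, one of $|t_y|,|t_z|$ is at least $|\eta_y-\eta_z|/2$. Keeping that term proves the claim.

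(ii) Let $p^t=\mathrm{softmax}(u+t\eta)$. Taylor's formula for the log-partition function gives
$$\mathrm{KL}(p\|p')=\int_0^1(1-t)\sum_{y<z}p^t_yp^t_z(\eta_y-\eta_z)^2\,dt.\tag{4}$$
The reverse divergence has weight $t$ in place of $1-t$. The $(y,z)$ gap of $u+t\eta$ is at least $|u_y-u_z|/2$ in absolute value, so $p^t_yp^t_z\le e^{-|u_y-u_z|/2}$. ∎

## C Theoretical Material for Section 3.1: The Lower Bound

In the next lemma, $v$ is a free variable, and $\mathbf 1$ is the all-ones vector.

**Lemma C.1.**

*(i) The map $\theta^{n,a}$ is centered and is a homogeneous polynomial. Its degree $\delta_{n,a}$ satisfies $\delta_{n,a}\ge\delta_{n,1}=\delta_n$ and $\sum_a\delta_{n,a}=n\binom k2$. On any bounded subset of $\mathbb C^k$ it is bounded by $C^n$, with $C$ depending on the subset.*

*(ii) The polynomial $\theta^{n,a}_y-\theta^{n,a}_z$ is divisible by $(v_y-v_z)^n$. If $v$ is real with all gaps at most $1$, then $|\theta^{n,1}_y-\theta^{n,1}_z|\le|v_y-v_z|^n$.*

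*(iii) If $v$ is real and its coordinates are at least $\gamma$ apart, then $|\theta^{n,1}_y-\theta^{n,1}_z|\ge(\gamma/3)^{\delta_n}$ for some $y,z$.*

*(iv) We have $\det[\mathbf 1,\theta^{n,1},\dots,\theta^{n,k-1}]=\kappa_n\prod_{y<z}(v_y-v_z)^n$, where $\kappa_n$ is a constant with $|\kappa_n|\ge c^n$.*

*Proof.* Put $j=\lfloor n/2\rfloor$.

(i) Centering follows from antisymmetry in $y,z$. The integrand is a product of $\delta_{n,a}-1$ linear forms in $(t,v)$, where $\delta_{n,a}=jk+a$ for odd $n$ and $\delta_{n,a}=jk$ for even $n$. The remaining claims follow.

(ii) We have
$$\theta^{n,a}_y-\theta^{n,a}_z=\int_{v_z}^{v_y}P_v(t)^j\psi_a(t)\,dt.\tag{5}$$
At least $n-1$ factors of the integrand equal $t-v_y$ or $t-v_z$. Substitute $t=v_z+s(v_y-v_z)$ with $s\in[0,1]$. Each of these factors, and $dt$, contributes $v_y-v_z$ times a quantity of modulus at most $1$. For $a=1$, the other factors have the form $t-v_b$, and have modulus at most $1$ if all gaps do.

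(iii) Take $v_z<v_y$ adjacent in sorted order. The integrand in (5) has constant sign. On the middle third of the interval, each of its $\delta_n-1$ factors has modulus at least $\gamma/3$.

(iv) Subtracting row $z$ from row $y$ and using (ii) shows that $(v_y-v_z)^n$ divides the determinant. By (i), the determinant is homogeneous of degree $n\binom k2$, so it has the stated form.

To bound $\kappa_n$, set $v=(1,\dots,k)$ and subtract consecutive rows. By (5) and multilinearity, the determinant equals
$$\int_{(1,2)\times\dots\times(k-1,k)}\ \prod_{i=1}^{k-1}P_v(t_i)^j\ \det[\psi_a(t_i)]_{i,a}\ dt .$$
The last factor is a Vandermonde determinant for odd $n$ and a Cauchy determinant for even $n$. In both cases the integrand has no zero in the open box, so it has constant sign. On the product of the middle thirds its modulus is at least $c^n$. Dividing by $\prod_{y<z}|y-z|^n$ gives the bound. ∎

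From here on, $v=v(x)$ is again the teacher's logit map.

**Lemma C.2.** *Let $\eta$ be centered with $|\eta_y-\eta_z|\le|\ell_{yz}|^n$ on $\mathcal X$ for all $y,z$, where $n\ge1$. For $0<\epsilon\le1/2$, the student with logits $\beta(v+\epsilon\eta)$ is $\tau$-lower bounded and orders the labels as the teacher does. In either direction, $d_{\rm KL}\le C\epsilon^2\beta(3n/\beta)^{2n}$.*

*Proof.* Since $|\ell_{yz}|\le1$, each gap changes by at most half its size. Signs are therefore preserved and all gaps are at most $3\beta/2$, which gives the first two claims. Lemma B.1(ii) yields
$$d_{\rm KL}\le\epsilon^2\beta^2\sum_{y<z}\mathbb E\big[|\ell_{yz}|^{2n}e^{-\beta|\ell_{yz}|/2}\big].$$
For $s\ge0$, we have $s^{2n}e^{-\beta s/4}\le(8n/(e\beta))^{2n}\le(3n/\beta)^{2n}$. By Asm. 2.2(b), the implicit function theorem and compactness, $p_x(|\ell_{yz}|\le s)\le Cs$. Hence
$$\mathbb E\,e^{-\beta|\ell_{yz}|/4}\le C/\beta,\tag{6}$$
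and the claim follows. ∎

*Proof of Prop. 3.4.* The map $\eta=\theta^{\nu,1}(v)$ has degree at most $r\delta_\nu\le D$. The student's logits are centered, so they can be realized in dimension $k-1$. By Lemma C.1(ii), Lemma C.2 applies with $n=\nu$.

The gaps are nonzero polynomials, so all of them exceed some $\gamma>0$ in modulus on a fixed ball in $\mathcal X$. Lemma C.1(iii) then gives $\mathbb E\|\eta\|_2^2\ge c^\nu$. Finally, $d^2_{\rm logit}=\epsilon^2\beta^2\,\mathbb E\|\eta\|_2^2$. ∎

**Remark C.3.** Lemma C.2 also applies to the following two maps. Each forces an exponent of at least $2n+1$ for fixed $D\ge kr$.

- The map $\eta_y=(1_{\{y=1\}}-1/k)\prod_{z\ne1}\ell_{1z}^n$, with $n=\lfloor D/(r(k-1))\rfloor$, gives a student of dimension at most $m+1$. For large $D$, one extra dimension thus yields at least about half the optimal exponent.
- The map $\eta=v\prod_{y<z}\ell_{yz}^{n-1}$, with $n=1+\lfloor(D-r)/(r\binom k2)\rfloor$, gives a student of dimension $m$.

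## D Theoretical Material for Sections 3.2 and 3.3: The Upper Bound

### D.1 Coordinates near the decision boundaries

Choose a direction that is not orthogonal to any $\nabla\ell_{yz}(x_{yz})$ and at which no top-degree part of a gap vanishes. These conditions exclude only the zeros of finitely many nonzero polynomials. After a rotation, write $x=(w,s)\in\mathbb R^{d-1}\times\mathbb R$, with $s$ along this direction, and let $\partial=\partial/\partial s$.

By the implicit function theorem and Asm. 2.2(c), the zero set of $\ell_{yz}$ contains a patch
$$E_{yz}=\{(w,\phi_{yz}(w)):w\in Q_{yz}\}$$
around $x_{yz}$, where $Q_{yz}$ is a small closed box and $\phi_{yz}$ is analytic near it. We choose the boxes and $h_0\in(0,1]$ so small that the following holds whenever $w\in Q_{yz}$ and $|t|\le h_0$. The point $(w,\phi_{yz}(w)+t)$ lies in $\mathcal X$, its two most likely labels are $y,z$, and $|\ell_{yz}|\le C|t|$ there.

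For a centered polynomial map $\eta$ of degree at most $D$, put $F_{yz}=\eta_y-\eta_z$ and
$$M=\max_{y<z}\ \max_{0\le i\le\nu}\ \sup_{E_{yz}}\frac{|\partial^iF_{yz}|}{i!}.$$

### D.2 Derivatives on the boundaries control the whole error

**Lemma D.1.** *We have $\|\eta\|_\infty\le C^\nu M$.*

*Proof.* Put $n=\nu+1$. By (3) and Lemma C.1(i), $D<r\delta_{n,a}$ for every $a$.

*Step 1: Lines that meet the boundaries in distinct points.* Let $\Delta=\prod_{y<z}\ell_{yz}$. As a polynomial in $s$, it has degree $N=r\binom k2$ and constant leading coefficient. It is squarefree by Asm. 2.2(a), so its discriminant is a nonzero polynomial in $w$.

Fix a closed real box $Q_0$ on which the discriminant has no zero. By compactness, there are $s_0>0$ and $\rho\in(0,1]$ such that, for all $w\in Q_0$, the complex roots $s_1,\dots,s_N$ of $\Delta(w,\cdot)$ have modulus at most $s_0$ and are at least $2\rho$ apart. These choices do not depend on $D$ or $\eta$.

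*Step 2: Expanding the error.* Consider the matrix $[\mathbf 1,\theta^{n,1}(v),\dots,\theta^{n,k-1}(v)]$. Let $G_a$ be its determinant after the column $\theta^{n,a}(v)$ is replaced by $\eta$. Wherever $\Delta\ne0$, Cramer's rule and Lemma C.1(iv) give
$$\eta=\sum_{a=1}^{k-1}\frac{G_a}{\kappa_n\Delta^n}\,\theta^{n,a}(v).\tag{7}$$
The coefficient of $\mathbf 1$ is zero because all other vectors are centered. Moreover,
$$\deg G_a\le D+r\Big(n\tbinom k2-\delta_{n,a}\Big)<nN.\tag{8}$$

*Step 3: Bounding $G_a$ at the roots.* Subtract row $z$ from row $y$ in $G_a$ and expand along that row. By Lemma C.1(ii),
$$G_a\equiv F_{yz}R\pmod{\ell_{yz}^n},\tag{9}$$
where the cofactor $R$ does not involve $\eta$. By Lemma C.1(i), $|R|\le C^n$ on any fixed bounded subset of $\mathbb C^d$.

Fix $w\in Q_0$ and a root $s_j$, and let $\ell_{yz}$ be the gap that vanishes at $(w,s_j)$. The variety $Z=\{\ell_{yz}=0\}\subset\mathbb C^d$ is irreducible. In its chart $w$, the patch $E_{yz}$ is a real box. The points of $Z$ above $Q_0$ form a compact set, and are regular because the roots are simple.

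Applying (P2) to the polynomials $\partial^iF_{yz}/i!$ therefore bounds the Taylor coefficients of $F_{yz}(w,\cdot)$ at $s_j$, up to order $n-1$, by $C^DM$. Cauchy's estimate bounds those of $R(w,\cdot)$ by $C^n$. Let $T_j$ be the Taylor polynomial of order $n-1$ of $G_a(w,\cdot)$ at $s_j$. By (9), it is also that of $F_{yz}R$, so
$$|T_j(\zeta)|\le C^\nu M\qquad\text{for }|\zeta-s_j|\le\rho .$$

*Step 4: Recovering the coefficients.* By (8), the rational function $G_a(w,\cdot)/\Delta(w,\cdot)^n$ vanishes at infinity. For $s\in[s_0+2,s_0+3]$, the residue theorem gives
$$\frac{G_a(w,s)}{\Delta(w,s)^n}=\sum_{j=1}^N\frac1{2\pi\mathrm i}\oint_{|\zeta-s_j|=\rho}\frac{T_j(\zeta)}{\Delta(w,\zeta)^n\,(s-\zeta)}\,d\zeta .$$
We have replaced $G_a$ by $T_j$ in the $j$-th integral, which is allowed because $(G_a-T_j)/\Delta^n$ is holomorphic on that disc.

On the circles, $|\Delta|\ge c$ and $|s-\zeta|\ge1$. Hence $|G_a/\Delta^n|\le C^\nu M$ on the box $Q_0\times[s_0+2,s_0+3]$. By (7) and Lemma C.1(i) and (iv), every coordinate of $\eta$ is at most $C^\nu M$ in modulus on this box. By (P1), the bound extends to $\mathcal X$. ∎

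### D.3 From derivatives to the KL divergence

*Proof of Prop. 3.5.* We may assume $\eta\ne0$, so that $M>0$ by Lemma D.1. Let $M$ be attained at the pair $y,z$, the order $i\le\nu$, and the point $w^*\in Q_{yz}$. Define
$$b(w)=\frac{\partial^iF_{yz}(w,\phi_{yz}(w))}{i!}.$$
By (P1) and Cauchy's estimate, $b$ has Lipschitz constant at most $C^D\|\eta\|_\infty$ on $Q_{yz}$. By Lemma D.1, this is at most $C^\nu M$. Thus $|b|\ge M/2$ on a neighborhood $Q'\subset Q_{yz}$ of $w^*$ with volume at least $c^\nu$.

For $w\in Q'$, the polynomial $q(t)=F_{yz}(w,\phi_{yz}(w)+t)$ has $i$-th coefficient $b(w)$. By (P1) and Lemma D.1,
$$\sup_{[-h,h]}|q|\ge C^{-D}h^iM/2\ge2(ch)^\nu\|\eta\|_\infty .$$
By (P3), $|q|\ge(ch)^\nu\|\eta\|_\infty$ on a subinterval of length $h/(2D^2)$. Let $S$ be the set of all points $(w,\phi_{yz}(w)+t)$ with $w\in Q'$ and $|t|\le h$ at which this inequality holds. Fubini's theorem gives $p_x(S)\ge c^\nu h$, and the other properties follow from App. D.1. ∎

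*Proof of the upper bound in Thm. 3.2.* For a student as in Def. 3.1, let $\eta=u'-\beta v$. This is a centered polynomial map of degree at most $D$. Centered logits of a $\tau$-lower bounded model have modulus at most $\log(1/\tau)$, so $\|\eta\|_\infty\le C\beta$.

Apply Prop. 3.5 with $h=\nu/\beta$, which is at most $h_0$ when $\beta\ge\nu/h_0$. On $S$, the teacher gives both $y$ and $z$ probability at least $e^{-C\beta h}/k\ge c^\nu$.

Put $\Lambda=(ch)^\nu\|\eta\|_\infty$, where we may take $c\le1$. Then $\Lambda\le h\|\eta\|_\infty\le C\nu$, so $\min\{1,\Lambda^2\}\ge\Lambda^2/(C\nu)^2$. Integrating Lemma B.1(i) over $S$ gives
$$d_{\rm KL}\ge c^\nu h\,\Lambda^2\ge(ch)^{2\nu+1}\|\eta\|_\infty^2 .$$
Since $d^2_{\rm logit}\le k\|\eta\|^2_\infty$, the bound follows. ∎

*Proof of Cor. 3.6.* If $D=o(\beta)$, then $\nu=o(\beta)$, and so $(2\nu+1)\log(C\beta/\nu)=o(\beta)$.

If $D=\Omega(\beta)$, take $n=\lfloor\lambda\beta\rfloor$ with a constant $\lambda>0$ so small that $r\delta_n\le D$, $\beta\ge Cn$ and $c\beta/n\ge2$. Then $K_D(\beta)\ge K_{r\delta_n}(\beta)\ge2^{2n+1}=\tau^{-\Omega(1)}$. ∎

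## E Theoretical Material for Section 4

### E.1 Proof of Theorem 4.1

(i) Replacing $g$ by $\beta g$ multiplies $\mu_m$ and $\sigma_{\min}^2$ by $\beta^2$, and divides $A$ by $\beta$. Each right-hand side of (2) is thus at most $Cd^2_{\rm logit}/\beta^2$. Now apply Thm. 3.2.

(ii) We take $f'=f+\epsilon\vartheta$, with $\vartheta$ chosen as follows.

- If $D<kr$, then $\nu=1$. Let $\vartheta=qf$, where $q$ is a nonconstant affine function with $|q|\le1$ on $\mathcal X$.
- Otherwise $k=m+1$ and $\nu\ge2$. The map $L^\top$ is then a bijection onto the centered vectors, and we define $\vartheta$ by $L^\top\vartheta=\theta^{\nu,1}(v)$. By Lemma C.1(ii) and (iii), some gap of $L^\top\vartheta$ is a nonzero multiple of $\ell_{yz}^\nu$.

In both cases $r<\deg\vartheta\le D$. Lemma C.2 applies to $\eta=L^\top\vartheta$ with $n=\nu$, and gives the claims on $\tau$ and $d_{\rm KL}$.

Fix $\epsilon\in(0,1/2]$ so small that $f'$ has nonsingular covariance. Let $V$ and $V'$ be the spaces of affine functions of $f$ and of $f'$. Both have dimension $m+1$, and they differ because $V'$ contains a polynomial of degree above $r$. Hence $m_{\rm CCA}(f,f')<1$. Since the unembeddings agree, $d^2_{\rm rep}=\mathbb E\|f-f'\|_2^2>0$.

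Finally, some coordinate $f_i$ lies outside $V'$. Take the binary concept with log-odds $f_i$. For any linear probe on $f'$, the error in log-odds is a polynomial of degree at most $D$. Its supremum norm is at least the distance from $f_i$ to $V'$, which is positive. By (P4) and Lemma B.1(i), $\mathrm{err}(f')>0$. None of these three numbers involves $\beta$. ∎

**The order of the entropy.** If $y^*$ is the most likely label at $x$, the teacher's entropy there is
$$\log\sum_ye^{-\beta\ell_{y^*y}}+\sum_yp_y\,\beta\ell_{y^*y}\le\sum_{y<z}(1+\beta|\ell_{yz}|)e^{-\beta|\ell_{yz}|}.$$
So $H\le C/\beta$ by (6). Conversely, on the layer $|t|\le h_0/\beta$ around a patch $E_{yz}$, two labels have probability at least $c$. This gives $H\ge c/\beta$.

### E.2 Proof of Theorem 4.2

Here constants depend only on $\Phi,\Phi',\Omega,p_x$. For a pair $y,z$, let $F=(\Phi'_y-\Phi'_z)-(\Phi_y-\Phi_z)$.

*Step 1: Finitely many derivatives control $F$.* The ring of real-analytic germs at a point of $\Omega\times\mathcal X$ is Noetherian. Hence, for some $n$, each $x$-derivative of $F$ of order $n+1$ is, near that point, a combination of those of order at most $n$ with analytic coefficients. Differentiating these relations gives the same statement for every larger $n$.

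By compactness, one $n\ge1$ works for all points and all pairs. With $J^2=\sum_{|\gamma|\le n}(\partial_x^\gamma F)^2$, we obtain
$$|\partial_x^\gamma F|\le CJ\quad\text{on }\Omega\times\mathcal X,\qquad|\gamma|=n+1 .$$
Thus $\|\nabla_xJ^2\|\le CJ^2$. Grönwall's inequality along segments gives $J(\omega,x)\le CJ(\omega,x_0)$ for all $x,x_0\in\mathcal X$.

*Step 2: $F$ is visible near every point.* Fix $\omega$ and $x_0$, and write $J_0=J(\omega,x_0)$. Let $T$ be the Taylor polynomial of $F$ of order $n$ at $x_0$, and let $0<h\le1$.

The polynomial $\xi\mapsto T(x_0+h(\xi-x_0))$ has a derivative at $x_0$ of size at least $ch^nJ_0$. By equivalence of norms and (P4), its modulus is at least $ch^nJ_0$ on a subset of $\mathcal X$ of volume $c$. By Step 1, the Taylor remainder is at most $Ch^{n+1}J_0$, and $\sup_{\mathcal X}|F|\le CJ_0$. So there is a constant $h_1>0$ such that, for $h\le h_1$,
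$$|F|\ge ch^n\sup_{\mathcal X}|F|$$
on a set of probability at least $ch^d$ within distance $Ch$ of $x_0$.

*Step 3: Combining the boundaries.* Call $y,z$ adjacent if both maximize $\Phi(\omega,x_0)$ at some $x_0$. The decision regions are closed, are nonempty, and cover the connected set $\mathcal X$. The adjacency graph is therefore connected.

For adjacent labels, apply Step 2 at $x_0$ with $h=h_1/\beta$. Both labels have teacher probability at least $c$ on the resulting set. Since $F$ is bounded and $n\ge1$, Lemma B.1(i) gives
$$d_{\rm KL}\ge c\beta^{-d}\min\Big\{1,\ \beta^{2-2n}\sup_{\mathcal X}F^2\Big\}\ge c\beta^{-d-2n}\sup_{\mathcal X}(\beta F)^2 .$$
Summing along paths in the graph bounds the error in every gap. Since logits are centered, this bounds the error in every logit, and the theorem holds with $\alpha=2n+d$. ∎

### E.3 Proof of Proposition 4.3

Each derivative of $\sigma$ has at most countably many zeros, so some $b\in[-1,1]$ is a zero of none of them. For every multi-index $\gamma$ with $|\gamma|\le D$,
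$$x^\gamma\,\sigma^{(|\gamma|)}(b)=\partial_a^\gamma\,\sigma(a^\top x+b)\big|_{a=0}.$$
As $\lambda\to0$, the right-hand side is a uniform limit on $\mathcal X$ of finite differences over the grid $a\in\lambda\{0,\dots,D\}^d$. Hence $\theta^{\nu,1}(v)$ is a uniform limit of centered networks $\eta_\lambda$ with $(D+1)^d$ units.

For a continuous centered $\eta\ne0$, consider the student $\beta(v+\epsilon\eta)$. By (4), as $\epsilon\to0$, its ratio $d^2_{\rm logit}/d_{\rm KL}$ tends to
$$\mathcal R(\eta)=\frac{2\,\mathbb E\|\eta\|_2^2}{\mathbb E\sum_{y<z}p_yp_z(\eta_y-\eta_z)^2}.$$
Prop. 3.4 holds for all small $\epsilon$, so $\mathcal R(\theta^{\nu,1}(v))\ge(c\beta/\nu)^{2\nu+1}$. For fixed $\beta$, $\mathcal R$ is continuous under uniform convergence. For each small $\lambda$, the weights of $\epsilon\eta_\lambda$ lie in $[-1,1]$ once $\epsilon$ is small enough. Letting first $\epsilon\to0$ and then $\lambda\to0$ proves the claim. ∎

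**Remark E.1.** Choose an interior point $x_0$ at which no gap vanishes. For small $\rho>0$, the function $q(x)=\max\{0,\rho-\|x-x_0\|_1\}$ is computed by $2d+1$ ReLU units, and all gaps are bounded away from zero on its support. For the student $((1+q/2)f,\beta g)$, Lemma B.1(ii) gives $d_{\rm KL}\le C\beta^2e^{-c\beta}$, while $d^2_{\rm logit}\ge c\beta^2$. Their ratio is therefore at least $\tau^{-\Omega(1)}$.
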